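\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\title{Complete Identification and Sharp Bounding of Joint Expectation over Potential Outcomes under Ordinal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginals of the potential outcomes $(Y_1,Y_0)$ do not determine $\E[g(Y_1,Y_0)]$. Kawakami and Tian showed that two assumptions, comonotonicity and countercomonotonicity, identify it for every type of outcome and give its sharp bounds when $g$ is supermodular or submodular. We determine all assumptions of this kind: those that refer only to the order of outcomes, are compatible with all marginals, and identify the joint distribution. Up to the treatment of ties, they are forty basic assumptions, two infinite sequences, and a continuum indexed by rotation numbers. We give identification formulas for arbitrary marginals. We then extend the sharp bounds, under a mild regularity condition, to every $g$ whose mixed difference has a sign determined by the order of its four arguments. All the identified distributions can be estimated at the parametric rate.
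\end{abstract}

\section{Introduction}

Measures of effect heterogeneity are usually joint expectations $\E[g(Y_1,Y_0)]$ over the potential outcomes (POs) of a binary treatment. Examples are the probability of harm and the moments of the individual causal difference effect (ICDE) $Y_1-Y_0$ and ratio effect (ICRE) $Y_1/Y_0$. An experiment reveals only the two marginals, so these quantities must be bounded, or identified through an assumption on the dependence.

Kawakami and Tian \cite{KT} do both with two assumptions. Their Theorem~1 identifies every joint expectation under comonotonicity or countercomonotonicity. Their Theorem~3, which goes back to \cite{CSS,Tchen}, states that the two identified values are the sharp bounds for bounded supermodular or submodular $g$. They leave wider classes of $g$ open.

Their two assumptions do not depend on the outcome scale, and each selects exactly one joint distribution for every pair of marginals. In this paper, we find every assumption on the order of outcomes with this property, and we extend both theorems. Table~\ref{tab:prior} shows the closest earlier work.

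\begin{table}[ht]
\centering
\caption{Order conditions that determine a joint distribution.}
\label{tab:prior}
\begin{tabular}{l|ll}
\hline
Research & Marginals & Conditions\\
\hline\hline
Kawakami and Tian \cite{KT} & Arbitrary & Two\\
Juillet \cite{Juillet} & Arbitrary & One (excursion coupling)\\
Arnold et al.\ \cite{AMZ}, Nutz and Wang \cite{NW} & Stochastically ordered & One (directional coupling)\\
Ehrenborg et al.\ \cite{EHR} & Finite, disjoint supports & All conditions on pairs\\
\hline
This paper & Arbitrary & All, up to ties\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We give infinitely many identifying assumptions, with formulas valid for discrete, continuous, and mixed outcomes (Theorem~\ref{thm:id}), and prove that the list is complete (Theorem~\ref{thm:all}).
\item There are 64 ways to prescribe the sign of the mixed difference of $g$ according to the order of its arguments. Supermodularity and submodularity are two of them. We obtain sharp bounds for all 64 (Theorem~\ref{thm:bound}).
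\item We bound the error of the plug-in estimator under every assumption in the list (Theorem~\ref{thm:est}).
\end{itemize}

\section{Notation and Background}

The POs take values in a Borel set $\Omega_Y\subseteq\R$ and have cumulative distribution functions (CDFs) $F_1$ and $F_0$. We write $\I$ for an indicator, $x_+=\max\{x,0\}$, and
\[
D=F_1-F_0,\qquad m=\sup_r D(r).
\]
The number $m$ is the least value of $\PP(Y_1<Y_0)$ that the marginals allow \cite{Makarov,FNS}. A \emph{coupling} is a joint distribution with these marginals. The \emph{sharp bounds} are the infimum and supremum of $\E[g(Y_1,Y_0)]$ over couplings.

\noindent{\bf Units.}
A \emph{unit} is a point $z=(a,b)$, where $a$ is its value of $Y_1$ and $b$ its value of $Y_0$. It is \emph{harmed} if $a<b$ and \emph{unharmed} otherwise. Its \emph{arc} is the closed interval between $a$ and $b$. Two units are \emph{concordant} if $(a-a')(b-b')>0$ and \emph{discordant} if this product is negative. A \emph{group} is a finite set of units. A group of $n$ units is \emph{tie-free} if its $2n$ values are distinct.

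\noindent{\bf Arrangements.}
A set of units is \emph{comonotonic} if it has no discordant pair. It is \emph{nested} if no two of its arcs $[l,u]$, $[l',u']$ satisfy $l<l'\le u<u'$. We call these the two \emph{arrangements}.

\noindent{\bf Words.}
The \emph{word} of a collection of values lists them in increasing order, with the letter $1$ for a value of $Y_1$ and $0$ for a value of $Y_0$. At a tie, $0$ comes first. Two units spell one of six \emph{types}: $1100$, $1010$, $1001$, $0110$, $0101$, $0011$.

\noindent{\bf Finite marginals.}
\emph{$n$-point marginals} put mass $1/n$ on each of $a_{(1)}\le\dots\le a_{(n)}$ and on each of $b_{(1)}\le\dots\le b_{(n)}$. A \emph{pairing} is a coupling induced by a bijection between these two lists.

\section{Ordinal Assumptions on POs}

\begin{definition}
An ordinal assumption is a family of groups, called admissible, that is closed under taking subsets and under $(a,b)\mapsto(\varphi(a),\varphi(b))$ for every increasing bijection $\varphi$ of $\R$. A joint distribution satisfies it if every finite i.i.d.\ sample is almost surely admissible.
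\end{definition}

\begin{definition}
An ordinal assumption is exactly identifying if every pair of marginals on $\R$ has exactly one coupling that satisfies it.
\end{definition}

\subsection{Why do ordinal assumptions matter?}

An ordinal assumption holds in every subpopulation once it holds in the population, and it survives a change of scale such as taking logarithms. Comonotonicity, countercomonotonicity, and the monotonicity assumption $Y_1\ge Y_0$ are all ordinal. An exactly identifying assumption determines every joint expectation and can never be contradicted by the marginals. It also cannot be weakened, since admitting one more distribution destroys identification.

\section{Identification of Joint Expectations over POs}

We need a few terms for lists of units $z_t=(a_t,b_t)$. Repetitions are allowed in a list.
\begin{itemize}
\item A \emph{bridge} is a list $z_1,\dots,z_r$, $r\ge2$, in which exactly the first and last entries are harmed and $a_{t+1}\ge b_t$ for all $t<r$.
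\item A \emph{ladder} is a list $z_1,\dots,z_r$ of unharmed units with $a_{t+1}<b_t$ for all $t<r$.
\item Let $(a,b)$ range over the harmed units of a group and $(a',b')$ over the unharmed ones. The $Y_1$-side is \emph{outer} if $a'<a$ never occurs, and \emph{inner} if $b'\le a<a'$ never occurs. The $Y_0$-side is \emph{outer} if $b'>b$ never occurs, and \emph{inner} if $b'<b\le a'$ never occurs.
\end{itemize}
Each assumption below describes its admissible groups. Every choice of the prescribed options gives one \emph{version}.

\begin{assumption}[No opposing moves; 4 versions]\label{as:opp}
No two units $(a,b)$, $(a',b')$ satisfy $\max\{a,b'\}<\min\{b,a'\}$. Each of the classes $\{a\le b\}$ and $\{a\ge b\}$ has a prescribed arrangement.
\end{assumption}

\begin{assumption}[Least harm; 16 versions]\label{as:harm}
There is no bridge. Each side is prescribed to be outer or inner. The harmed class and the unharmed class each have a prescribed arrangement.
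\end{assumption}

\begin{assumption}[Cycle of order $q\ge2$]\label{as:cyc}
Both sides are outer. There is no bridge of length at most $q$ and no ladder of length $q$. If $q=2$, the harmed and unharmed classes have prescribed arrangements (4 versions). If $q\ge3$, the harmed class is nested and the unharmed class is comonotonic.
\end{assumption}

For a list $z_1,\dots,z_q$, put $z_{q+1}=z_1$. Let $h$ be the number of $t\le q$ with $z_t$ harmed, and $\ell$ the number with $a_{t+1}<b_t$. The \emph{lower index} and \emph{upper index} of the list are
\[
\Big(\frac{h-\ell}{q},\ \I(\ell>0)\Big)
\qquad\text{and}\qquad
\Big(\frac{h-\ell+q}{q},\ \I(\ell=q)\Big).
\]
Order $\mathbb Q\times\{0,1\}$ lexicographically. Let $\Sigma$ be a downward closed subset that contains $(0,1)$ but not $(1/2,0)$.

\begin{assumption}[Rotation $\Sigma$]\label{as:rot}
Both sides are outer, and the harmed and unharmed classes are comonotonic. Every list has its lower index in $\Sigma$ and its upper index outside $\Sigma$.
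\end{assumption}

Assumption~\ref{as:opp} says that treatment never carries two individuals across the same level in opposite directions. Assumption~\ref{as:harm} says that it harms as few individuals as the marginals allow. The other two are easiest to read when both marginals are uniform on $[0,1]$. Assumption~\ref{as:cyc} then gives $Y_1=Y_0+1/q$, except that $Y_1=1-Y_0$ when $Y_0>1-1/q$. Assumption~\ref{as:rot} gives $Y_1=Y_0+\theta \bmod 1$, where $\theta=\sup\{\rho:(\rho,0)\in\Sigma\}$.

The \emph{mirror image} of an assumption exchanges $Y_1$ and $Y_0$. The forty \emph{basic} assumptions are the versions of Assumption~\ref{as:opp}, of Assumption~\ref{as:harm} and its mirror image, and of Assumption~\ref{as:cyc} with $q=2$.

We now state the formulas. Let $p=m$ under Assumption~\ref{as:harm}. Under Assumption~\ref{as:cyc}, let
\[
p=p_q=\sup_{c_1\ge\dots\ge c_{q-1}}\ \min_{1\le t\le q}\{F_1(c_{t-1})-F_0(c_t)\},
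\qquad c_0=\infty,\quad c_q=-\infty .
\]
Under Assumption~\ref{as:rot}, let $p=p_\Sigma$, defined first for $n$-point marginals. Put $\gamma(j)=\#\{i:a_{(i)}<b_{(j)}\}$ for $1\le j\le n$ and $\gamma(\frac12)=0$, and extend by $\gamma(j+n)=\gamma(j)+n$. For $k\in\mathbb Z$, the map $T_k=\gamma-k$ is nondecreasing and integer-valued. By the pigeonhole principle, some iterate satisfies $T_k^q(j)=j-\nu n$ for integers $j,\nu$ and $q\ge1$. Define
\[
\sigma_k=\Big(\frac{\nu}{q},\ \I\big(T_k^q(\tfrac12)<\tfrac12-\nu n\big)\Big),
\qquad
p_\Sigma=\frac1n\min\{k:\sigma_k\notin\Sigma\}.
\]
The ratio $\nu/q$ is a Poincar\'e rotation number. By Lemma~\ref{lem:lip}, $p_\Sigma$ extends to all marginals by continuity in the supremum norm.

According as the $Y_1$-side (for $A$) and the $Y_0$-side (for $B$) are outer or inner, let
\begin{equation}\label{eq:AB}
A(s)=\begin{cases}\min\{F_1(s),p\}&\text{outer},\\ \sup_{r\le s}D(r)&\text{inner},\end{cases}
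\qquad
B(t)=\begin{cases}p-\min\{1-F_0(t),p\}&\text{outer},\\ p-\sup_{r\ge t}D(r)&\text{inner}.\end{cases}
\end{equation}
For $s\le t$, let
\[
K[G,H](s,t)=\begin{cases}(G(s)-H(t))_+&\text{comonotonic},\\ \inf_{s\le r\le t}(G(r)-H(r))_+&\text{nested}.\end{cases}
\]
Write $K^h$ for the arrangement prescribed where $a<b$, and $K^u$ for the one prescribed where $a>b$.

\begin{theorem}\label{thm:id}
Every version of Assumptions~\ref{as:opp}--\ref{as:rot}, and every mirror image, is exactly identifying. Under Assumptions~\ref{as:harm}--\ref{as:rot}, $\PP(Y_1<Y_0)=p$ and the joint CDF is
\begin{equation}\label{eq:cdf}
F(y_1,y_0)=\begin{cases}
F_1(y_1)-K^h[A,B](y_1,y_0),&y_1\le y_0,\\
F_0(y_0)-K^u[F_0-B,F_1-A](y_0,y_1),&y_1>y_0.
\end{cases}
\end{equation}
Under Assumption~\ref{as:opp}, Eq.~\eqref{eq:cdf} holds with $K^h[F_1,F_0]$ and $K^u[F_0,F_1]$. In each case $\E[g(Y_1,Y_0)]=\int g\,dF$ for every integrable $g$.
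\end{theorem}

\begin{theorem}\label{thm:all}
Every exactly identifying ordinal assumption admits the same tie-free groups as a version of one of Assumptions~\ref{as:opp}--\ref{as:rot}, or as a mirror image of one.
\end{theorem}

\subsection{Comparison with previous identification assumptions}

\noindent{\bf Comonotonicity and countercomonotonicity.}
Comonotonicity is Assumption~\ref{as:opp} with both classes comonotonic. Countercomonotonicity is Assumption~\ref{as:cyc} with $q=2$ and both classes nested. Thus Theorem~\ref{thm:id} contains Theorem~1 of \cite{KT}.

\noindent{\bf Monotonicity and transport couplings.}
Assumption~\ref{as:harm} implies $Y_1\ge Y_0$ whenever the marginals permit it. In that case its nested version is the directional coupling of \cite{AMZ,NW}, and the nested formula for $K$ is taken from those papers. Assumption~\ref{as:opp} with both classes nested is the excursion coupling of \cite{Juillet}. Cyclic shifts of quantiles appear in \cite{FNS} and in transport on the circle \cite{DSS}.

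\noindent{\bf Conditions on pairs.}
The closest result to Theorem~\ref{thm:all} is the classification of uniform flag triangulations of a root polytope by Ehrenborg, Hetyei, and Readdy \cite{EHR}. In our terms, they treat finite marginals with disjoint supports and assumptions that constrain only pairs of units. They find fifteen cases up to symmetry, which correspond to 34 of the basic assumptions. The analysis by six types and the division into three families are their ideas. We allow conditions on any number of units, which yields six more basic assumptions and all the infinite families, and we allow arbitrary marginals. Our proofs do not use their theorem.

\section{Bounding Joint Expectations over POs}

We now make no assumption on the dependence. For $a<a'$ and $b<b'$ in $\Omega_Y$, let
\[
\Delta g=g(a,b)+g(a',b')-g(a,b')-g(a',b).
\]
The type of this rectangle is the word of $a,a',b,b'$.

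Call a bounded Borel function \emph{regular} if, for every $\delta>0$, its restriction to some product $E_1\times E_0$ of compact sets with $\PP(Y_x\in E_x)\ge1-\delta$ is continuous. Bounded continuous functions are regular. So are bounded Borel supermodular and submodular functions (Appendix~\ref{app:bound}).

\begin{assumption}[Order-modularity of $g$]\label{as:mod}
We have $g=g^h\,\I(y_1<y_0)+g^u\,\I(y_1\ge y_0)$ with $g^h$ and $g^u$ regular. For each of the six types $w$, there is a sign $s_w$ such that $s_w\Delta g\ge0$ on all rectangles of type $w$.
\end{assumption}

A rectangle of type $1001$ splits at $y_1=b$ into one of type $1010$ and one of type $0101$. A rectangle of type $0110$ splits in the same way at $y_0=a'$. So when $s_{1010}=s_{0101}$, we may and do give $s_{1001}$ and $s_{0110}$ that same sign. This leaves forty sign vectors, which Table~\ref{tab:sign} matches with the basic assumptions. Six vectors are \emph{exceptional}: those with $s_{1010}\ne s_{0101}$, $s_{0110}=s_{1001}=-$, and at least one of $s_{1100},s_{0011}$ equal to $+$.

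\begin{table}[ht]
\centering
\caption{Signs of the basic assumptions. The sign $s_{1100}$ is $+$ when $K^h$ is comonotonic and $-$ when it is nested; $s_{0011}$ refers to $K^u$ in the same way. A mirror image exchanges the letters $0$ and $1$.}
\label{tab:sign}
\begin{tabular}{l|cccc}
\hline
&$s_{1010}$&$s_{0101}$&$s_{0110}$ ($Y_1$-side)&$s_{1001}$ ($Y_0$-side)\\
\hline\hline
Assumption~\ref{as:opp}&$+$&$+$&$+$&$+$\\
Assumption~\ref{as:cyc}, $q=2$&$-$&$-$&$-$&$-$\\
Assumption~\ref{as:harm}&$-$&$+$&$+$ inner, $-$ outer&$+$ inner, $-$ outer\\
\hline
\end{tabular}
\end{table}

If the marginals share an atom, first recode $Y_1$ by $v\mapsto v+F_1(v)$ and $Y_0$ by $v\mapsto v+F_1(v-)$, and carry $g$ along. This removes all common atoms. It preserves types and regularity, and it does not change the bounds.

Let $\pi$ be the coupling identified by the basic assumption with signs $s$. Let $\pi^h$ be its restriction to $\{y_1<y_0\}$, or to $\{y_1\le y_0\}$ for a mirror image of Assumption~\ref{as:harm}. Put $\pi^u=\pi-\pi^h$ and
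\[
\E^s[g]=\int g^h\,d\pi^h+\int g^u\,d\pi^u .
\]
For exceptional $s$, define $\E^{s,p}[g]$ in the same way, using an arbitrary $p\in[m,p_2]$ in Eqs.~\eqref{eq:AB} and \eqref{eq:cdf}. For a mirror image, $m$ and $p_2$ are also computed with $Y_1$ and $Y_0$ exchanged.

\begin{theorem}\label{thm:bound}
Under Assumption~\ref{as:mod}, the following hold for arbitrary marginals.

\noindent(A). If $s$ is not exceptional, the sharp upper bound on $\E[g(Y_1,Y_0)]$ is $\E^s[g]$.

\noindent(B). If $s$ is exceptional, it is $\sup_{m\le p\le p_2}\E^{s,p}[g]$.

\noindent The sharp lower bound follows by applying this to $-g$, whose signs are $-s$.
\end{theorem}

When all six signs agree, this is Theorem~3 of \cite{KT}. A jump along $y_1=y_0+\tau$ or $y_1=\tau y_0$, $\tau>0$ in the latter case, is handled by shifting or rescaling $Y_0$.

\subsection{Bounds for the moments of ICDE}

\begin{corollary}\label{cor:harm}
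Let $g$ be bounded, Borel, and supermodular. Among couplings with $\PP(Y_1<Y_0)=m$, the maximum of $\E[g(Y_1,Y_0)]$ is attained under Assumption~\ref{as:harm} with both sides inner and both classes comonotonic. The minimum is attained with both sides outer and both classes nested. For submodular $g$ the two are exchanged.
\end{corollary}

This covers the even moments of ICDE for bounded outcomes. For example, let $Y_0$ be uniform on $[0,1]$ and $Y_1$ on $[-\epsilon,1-\epsilon]$, with $0<\epsilon<1$. The bounds of \cite{KT} on $\E[(Y_1-Y_0)^2]$ are $[\epsilon^2,\epsilon^2+1/3]$. If the probability of harm is minimal, they shrink to $[\epsilon,\epsilon+\epsilon^3/3]$.

\subsection{Bounds for the moments of ICRE}

Corollary~\ref{cor:harm} also covers the moments of a bounded ICRE. The next result concerns partial moments, which are neither supermodular nor submodular, and needs no assumption on the dependence.

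\begin{corollary}\label{cor:icre}
For positive outcomes and $r\ge0$, the sharp lower bound on $\E[(Y_1/Y_0)^r\,\I(Y_1<Y_0)]$ is
\[
\int_0^m\Big(\frac{F_1^{-1}(u)}{F_0^{-1}(1-m+u)}\Big)^r du .
\]
The sharp upper bound is $\int (y_1/y_0)^r\,d\pi^h$ for the mirror image of Assumption~\ref{as:harm} with both sides inner and both classes nested.
\end{corollary}

\noindent{\bf Comparison with existing bounding results.}
The case $r=0$ of Corollary~\ref{cor:icre} is Makarov's problem \cite{Makarov,FNS}, studied for treatment effects in \cite{FanPark}. The case $m=0$ of Corollary~\ref{cor:harm} is known from \cite{AMZ,NW}. Theorem~\ref{thm:bound} contains these results together with the bounds of \cite{KT}. For arbitrary $g$, sharp bounds can be computed numerically by optimal transport \cite{Gao}. Bounds that use only marginal moments are studied in \cite{HKT}.

\section{Estimating Joint Expectations over POs}

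Let $\hat F_1$ and $\hat F_0$ be the empirical CDFs of $N^T$ i.i.d.\ treated outcomes and $N^C$ i.i.d.\ control outcomes. Let $\hat F$ be obtained by substituting them into Theorem~\ref{thm:id}.

\begin{theorem}\label{thm:est}
For every assumption in Theorem~\ref{thm:id}, all marginals, and $0<\alpha<1$, with probability at least $1-\alpha$,
\[
\|\hat F-F\|_\infty\le5\sqrt{\tfrac12\log(4/\alpha)}\,\big((N^T)^{-1/2}+(N^C)^{-1/2}\big).
\]
In particular, $\int g\,d\hat F$ is consistent for every bounded continuous $g$.
\end{theorem}

\section{Conclusion}

We classified the exactly identifying ordinal assumptions (Theorems~\ref{thm:id} and \ref{thm:all}) and extended the sharp bounds of \cite{KT} to order-modular functions (Theorem~\ref{thm:bound}). The classification shows that comonotonicity is one of a continuum of scale-free choices that the marginals cannot distinguish. A choice among them must rest on subject knowledge.

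Two limitations remain. We give one valid treatment of ties for each assumption and do not list all of them. Also, the new cases of Theorem~\ref{thm:bound} concern discrete outcomes and functions with a jump. They do not give sharp bounds on the odd moments of ICDE.

\appendix
\section{Proof}

\subsection{Finite marginals}

In this subsection the marginals are $n$-point. For a pairing, let $U(r)$ and $V(r)$ be the masses of $\{a\le r<b\}$ and $\{b\le r<a\}$, so that $U-V=D$.

For $0\le k\le n$, the \emph{shift} $\pi_k$ is the pairing whose $j$-th unit is $(a_{(j+k)},b_{(j)})$, with indices modulo $n$. It is \emph{proper} if its harmed units are exactly those with $n-k<j\le n$. The proper shifts are precisely the pairings with both sides outer and both classes comonotonic.

The \emph{reflection} $(a,b)\mapsto(-b,-a)$ preserves harm and exchanges the two sides. If lists are also reversed, it preserves bridges, ladders, and both indices.

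\begin{lemma}\label{lem:class}
Let $G\ge H$ be the cumulative masses of equally many lower ends $l$ and upper ends $u$, each of mass $1/n$. Among their pairings with $l\le u$, exactly one is comonotonic and exactly one is nested. In each, the mass of $\{l\le s,\ u>t\}$ is $K[G,H](s,t)$ for $s\le t$.
\end{lemma}

\begin{proof}
The comonotonic pairing is the sorted one, and $G\ge H$ says that it has $l\le u$. Its formula is immediate.

A pairing with $l\le u$ that maximizes $\sum(u-l)^2$ is nested, since exchanging $u$ and $u'$ when $l<l'\le u<u'$ increases the sum. In any nested pairing, the intervals $[l,u)$ that do not contain $[s,t]$ cannot cover it: two consecutive members of a minimal cover would violate nestedness. Hence some $r\in[s,t]$ lies only in intervals that contain $[s,t]$. The intervals containing a point $r$ have mass $G(r)-H(r)$, which gives the formula. These masses and the marginals determine the pairing.
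\end{proof}

\begin{lemma}\label{lem:rot}
The index $\sigma_k$ is well defined and nondecreasing in $k$. If $\pi_k$ is proper, the least upper index of its lists is $\sigma_k$, and the greatest lower index is $\sigma_{k-1}$.
\end{lemma}

\begin{proof}
The map $T_k$ is nondecreasing and commutes with adding $n$. So the first entry of $\sigma_k$ equals $-\lim_r T_k^r(j)/(rn)$ for every $j$. All iterates of the nondecreasing map $T_k^q+\nu n$ move $\frac12$ in the same direction, so the second entry does not depend on the representation $\nu/q$. It follows that lowering $T_k$ pointwise cannot lower $\sigma_k$. By iteration, for any $\nu$ and $q\ge1$,
\begin{equation}\label{eq:test}
\begin{aligned}
T_k^q(j)\ge j-\nu n&\ \Longrightarrow\ \sigma_k\le(\nu/q,1),&&\text{and }\sigma_k\le(\nu/q,0)\text{ if }j=\tfrac12;\\
T_k^q(j)\le j-\nu n&\ \Longrightarrow\ \sigma_k\ge(\nu/q,0),&&\text{and }\sigma_k\ge(\nu/q,1)\text{ if }j=\tfrac12.
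\end{aligned}
\end{equation}
An integer $j$ \emph{represents} the unit numbered $j$ modulo $n$. Its \emph{sheet} is $\lceil j/n\rceil$.

\emph{Upper indices.} Given a list $z_1,\dots,z_q$, choose $j_1$ representing $z_1$. Let $j_{t+1}$ be the largest representative of $z_{t+1}$ with $j_{t+1}\le T_k(j_t)$. From $j_t$ to $j_{t+1}+k$, the sheet falls by $\I(a_{t+1}\ge b_t)$. From $j_{t+1}+k$ to $j_{t+1}$, it falls by one if $z_{t+1}$ is harmed and by zero otherwise. Hence $j_{q+1}=j_1-\nu n$ with $\nu=h+q-\ell$. Since $j_{q+1}\le T_k^q(j_1)$, Eq.~\eqref{eq:test} gives $\sigma_k\le(\nu/q,1)$.

If $\ell<q$, rotate the list so that $a_2\ge b_1$, and take $1\le j_1\le n$. Then $j_2\le-k=T_k(\frac12)$, so $T_k^q(\frac12)\ge j_1-\nu n$ and $\sigma_k\le(\nu/q,0)$. Thus every upper index is at least $\sigma_k$.

Conversely, an orbit with $T_k^q(j)=j-\nu n$ represents a list whose upper index has first entry $\nu/q$. This suffices if $\sigma_k=(\nu/q,1)$. If $\sigma_k=(\nu/q,0)$, use the list represented by $j_t=T_k^t(\frac12)$, $1\le t\le q$. Here $j_q\ge1-\nu n$, so $T_k(j_q)\ge j_1-\nu n$ and $j_{q+1}\ge j_1-\nu n$. Strict inequality would give an upper index below $\sigma_k$. So $j_{q+1}+k=-\nu n$, which lies on a lower sheet than $j_q$. Hence $\ell<q$, and the upper index is $\sigma_k$.

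\emph{Lower indices.} Now let $j_{t+1}$ be the smallest representative with $j_{t+1}\ge T_{k-1}(j_t)$. From $j_t$ to $j_{t+1}+k$, the sheet rises by $\I(a_{t+1}<b_t)$. So $j_{q+1}=j_1-\nu n$ with $\nu=h-\ell$, and $\sigma_{k-1}\ge(\nu/q,0)$. If $\ell>0$, arrange that $a_2<b_1$ and $1-n\le j_1\le0$. Then $j_2\ge1-k=T_{k-1}(\frac12)$, and $\sigma_{k-1}\ge(\nu/q,1)$.

A periodic orbit attains $\sigma_{k-1}$ if its second entry is $0$. If $\sigma_{k-1}=(\nu/q,1)$, take $j_t=T_{k-1}^t(\frac12)$. Then $j_q\le-\nu n$, and the same argument gives $j_{q+1}+k=1-\nu n$. So $\ell>0$, and the lower index is $\sigma_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:finite}
Each version of Assumptions~\ref{as:opp}--\ref{as:rot} has exactly one admissible pairing, and its CDF is as in Theorem~\ref{thm:id}. Under Assumptions~\ref{as:harm}--\ref{as:rot}, its harmed class has cumulative marginals $A$ and $B$, and $a<b'$ for any two harmed units $(a,b)$, $(a',b')$.
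\end{lemma}

\begin{proof}
{\bf Assumption~\ref{as:opp}.}
The absence of opposing moves means $UV=0$, so $U=D_+$. Fix $s\le t$. If the class $\{a\le b\}$ is nested, the covering argument of Lemma~\ref{lem:class} gives $\{a\le s,b>t\}$ the mass $\inf_{[s,t]}U$. If the class is comonotonic, the sets $\{a\le s,b>t\}$ and $\{a>s,b\le t\}$ cannot both be occupied, because their units would be opposing or discordant within the class. Their masses differ by $F_1(s)-F_0(t)$, which gives the formula. The other class is symmetric. This proves uniqueness.

For existence, start from the sorted pairing. Wherever nesting is prescribed, rearrange the units with $a<b$, or those with $a>b$, by Lemma~\ref{lem:class}. This leaves $U$ and $V$ unchanged, and units with $a=b$ never violate nestedness. Suppose that only the units with $a>b$ are rearranged. A new unit $(v,v)$ takes its first value from an old unit $(v,b')$ with $b'<v$. A unit with $a<v<b$ would have been discordant with that old unit. So $\{a\le b\}$ remains comonotonic. The opposite case is symmetric.

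{\bf Assumption~\ref{as:harm}.}
There is no bridge if and only if some level $c$ satisfies
\begin{equation}\label{eq:level}
a\le c<b\ \text{ for all harmed units},\qquad V(c)=0.
\end{equation}
Indeed, given such a $c$, a bridge would have $b_1>c$, $a_2>c$, $b_2>c,\dots,a_r>c$, which is impossible. Conversely, suppose there is a harmed unit but no bridge. Take $c$ just below the least $b_t$ that occurs in a list starting at a harmed unit and continuing through unharmed units with $a_{t+1}\ge b_t$. If no unit is harmed, any very small $c$ works.

The harmed mass is always at least $\sup U\ge m$. By Eq.~\eqref{eq:level} it equals $D(c)$, and hence $m$. This gives Eq.~\eqref{eq:AB} on an outer side. Let the $Y_1$-side be inner, and let $A'(s)$ be the harmed mass with $a\le s$. Then $A'(s)\ge U(r)\ge D(r)$ for $r\le s$. If $A'(s)>0$, equality holds at the largest harmed value $r=a\le s$, because $r\le c$ and $V(r)=0$. If $A'(s)=0$, it holds for very small $r$. So $A'=A$. The $Y_0$-side follows by reflection, and Lemma~\ref{lem:class} gives uniqueness.

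For existence, the jumps of $A$ and $B$ are multiples of $1/n$ bounded by those of $F_1$ and $F_0$. So they select $nm$ values from each list. Let $c$ maximize $D$. Each outer expression in Eq.~\eqref{eq:AB} for $A$ or $m-B$ dominates the inner one. Therefore $A(c)=m$, $B(c)=0$, and $A-B\ge D$. The selected values thus form harmed units in any pairing. The remaining values can be paired with $b\le a$, since $F_0-B\ge F_1-A$. Apply Lemma~\ref{lem:class} to each class. Then $V=A-B-D$ vanishes at $c$, so there is no bridge. An outer side is outer by construction. For an inner $Y_1$-side, $A=D$ at each jump of $A$, so $V=0$ there, as required. The $Y_0$-side follows by reflection.

{\bf Assumption~\ref{as:cyc}.}
Excluding bridges of length two means that every harmed $a$ is below every harmed $b$. Rearranging the harmed class then affects neither sides, bridges, nor ladders. When $q=2$, every unharmed $a$ is at least every unharmed $b$, so that class may also be rearranged. It therefore suffices to show that $k=np_q$ is the only proper shift without a forbidden bridge or ladder.

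A proper shift $\pi_{k'}$ has an unharmed unit with $b>c_t$ and $a\le c_{t-1}$ exactly when $k'/n<F_1(c_{t-1})-F_0(c_t)$. So it has a ladder of length $q$ exactly when $k'<k$.

Take thresholds that attain $p_q$. In $\pi_k$, the last $k$ units have $a\le c_{q-1}\le c_1<b$, so they are harmed. Choosing all thresholds equal shows $p_q\ge m$, so the other units are unharmed. An unharmed unit with $a>c_{t-1}$ has $b>c_t$. Along a bridge of length $r\le q$, this would give $b_t>c_t$ for $t<r$ and then $a_r>c_{q-1}$, which is impossible. So $\pi_k$ qualifies.

Finally, let $\pi_{k'}$ be proper with $k'>k$. The orbit $T_k^t(n+\frac12)$, $t\ge1$, starts at $n-k$ and is nonincreasing. Its $q$-th term is at most $0$, since otherwise it numbers a ladder of $\pi_k$. The same then holds for $j_t=T_{k'-1}^t(n+\frac12)$. This sequence starts at $n-k'+1$ and strictly decreases until its first nonpositive term $j_r$, where $2\le r\le q$. For $t<r$ we have $j_{t+1}+k'=\gamma(j_t)+1$, so $a_{(j_{t+1}+k')}\ge b_{(j_t)}$. Also $1\le j_r+k'\le k'$. Hence $j_1,\dots,j_r$ represent a bridge of $\pi_{k'}$.

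{\bf Assumption~\ref{as:rot}.}
By Lemma~\ref{lem:rot}, a proper shift $\pi_k$ is admissible exactly when $\sigma_{k-1}\in\Sigma$ and $\sigma_k\notin\Sigma$. The first entry of $\sigma_k$ tends to $\pm\infty$ with $k$, so exactly one integer $k$ has this property. For it, Eq.~\eqref{eq:test} with $q=1$ gives $T_k(j)<j$ and $T_{k-1}(j)>j-n$ for all integers $j$. That is,
\[
j+k-n\le\gamma(j)<j+k .
\]
Taking $j=1$ and $j=n$ gives $0\le k\le n$, and the inequalities then say that $\pi_k$ is proper. Two harmed units with $a_2\ge b_1$ would have lower index $(1/2,1)\notin\Sigma$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:lip}
Let two pairs of marginals satisfy $\|F_1-F_1'\|_\infty+\|F_0-F_0'\|_\infty=\delta$. Their values of $p$ differ by at most $\delta$, and the CDF formulas of Theorem~\ref{thm:id} differ by at most $5\delta$.
\end{lemma}

\begin{proof}
The first claim is clear for $m$ and $p_q$. For $p_\Sigma$, replicating every unit of an admissible pairing keeps it admissible. So $p_\Sigma$ depends only on the marginals, and we may use a common $n$. Changing $F_1$ by $d/n$ changes $\gamma$ by at most $d$. Then $T'_{k+d}\le T_k$ and $T_{k+d}\le T_k'$, so $np_\Sigma$ changes by at most $d$. Reflection handles $F_0$. Finite marginals of this kind are dense in the supremum norm, so $p_\Sigma$ extends with the same constant.

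Now $A$ changes by at most $\delta$ and $B$ by at most $2\delta$. Since $K$ is $1$-Lipschitz in each argument, the second claim follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:id} and \ref{thm:est}}

\emph{Uniqueness.} If a coupling satisfies the assumption, its empirical distributions are almost surely admissible pairings. They obey the stated formulas by Lemma~\ref{lem:finite}. The Glivenko--Cantelli theorem and Lemma~\ref{lem:lip} carry the formulas to the limit.

\emph{Existence.} Take $n$-point marginals converging uniformly to $F_1,F_0$, with admissible pairings $\pi^{(n)}$. By Lemma~\ref{lem:lip}, their CDFs converge uniformly to that of a coupling $\pi$. The convergence is therefore uniform over all products of intervals.

Consider an event for finitely many independent units that prescribes only comparisons between values of different units. When all units but one are fixed, it is a product of intervals. Replacing one factor at a time shows that its probability converges.

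For Assumption~\ref{as:opp}, a violation of nestedness is such an event. Opposing moves form an open set. If $\{a\le b\}$ is prescribed to be comonotonic, its violations lie in the open set $\{a<a',\ b'<b,\ a<b\}$, which contains no admissible pair. The other class is symmetric. Open null sets remain null under weak convergence, so $\pi$ satisfies the assumption.

For Assumptions~\ref{as:harm}--\ref{as:rot}, Lemma~\ref{lem:class} shows that the harmed and unharmed parts converge separately in the same sense, say to $\pi^h$ and $\pi^u$. The limit $\pi^u$ is carried by the closed set $\{a\ge b\}$. By Lemma~\ref{lem:finite}, $(\pi^h\otimes\pi^h)(a\ge b')=0$. This forces $\pi^h(a\ge b)=0$: positive mass on the diagonal, or on $\{b<r<a\}$ for a rational $r$, would make the product mass positive. So $\pi^h$ is the harmed part of $\pi$, and it has mass $p$. Admissibility of a sample is determined by which units are harmed and by comparisons between different units. Each inadmissible pattern therefore keeps probability zero. This proves Theorem~\ref{thm:id}.

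An empirical CDF based on $N$ observations has uniform error above $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$ \cite{Massart}. A union bound and Lemma~\ref{lem:lip} give Theorem~\ref{thm:est}.\qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

All groups in this proof are tie-free. Given a word with $n$ letters of each kind, take $n$-point marginals with that word. The support of the admissible coupling contains a pairing, by Birkhoff's theorem. That pairing is admissible, so it equals the coupling. Hence \emph{each word has exactly one admissible pairing}.

The listed assumptions have this property too. It therefore suffices to find one listed assumption that all admissible groups satisfy. Put $s_w=+$ if the admissible pair of type $w$ is concordant, and $s_w=-$ otherwise. The signs $s_{1100}$ and $s_{0011}$ impose the arrangements of Table~\ref{tab:sign}.

{\bf Step 1: $s_{1001}$ and $s_{0110}$ belong to $\{s_{1010},s_{0101}\}$.}
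Consider the admissible pairing of
\[
a_{(1)}<b_{(1)}<a_{(2)}<b_{(2)}<b_{(3)}<a_{(3)} .
\]
The units of $a_{(1)}$ and $a_{(3)}$ have type $1001$. Suppose they are discordant. If $a_{(3)}$ is paired with $b_{(1)}$, this unit and that of $a_{(2)}$ are discordant of type $0101$. Otherwise $(a_{(1)},b_{(3)})$ and $(a_{(2)},b_{(1)})$ occur, and they are discordant of type $1010$.

Suppose instead they are concordant. If $a_{(1)}$ is paired with $b_{(1)}$, this unit and that of $a_{(2)}$ are concordant of type $1010$. Otherwise $(a_{(2)},b_{(1)})$ and $(a_{(3)},b_{(3)})$ occur, and they are concordant of type $0101$. Exchanging the letters gives the claim for $s_{0110}$.

If $s_{1010}=s_{0101}=+$, the four types just considered are all concordant. There are then no opposing moves, and Assumption~\ref{as:opp} holds. If both signs are $-$, any two arcs intersect, and Assumption~\ref{as:cyc} holds with $q=2$. Up to a mirror image, we may now assume
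\[
s_{1010}=-,\qquad s_{0101}=+ .
\]
Then any two harmed arcs intersect, and no harmed arc lies inside an unharmed arc. The signs $s_{0110}$ and $s_{1001}$ make the sides inner or outer as in Table~\ref{tab:sign}. If no admissible group has a bridge, Assumption~\ref{as:harm} holds.

{\bf Step 2: bridges produce alternating words.}
Let $\kappa_n$ and $\lambda_n+1$ be the numbers of harmed units in the admissible pairings of $(01)^n$ and $(10)^n$. Then $\kappa_n,\lambda_n\ge0$ and $\kappa_2=\lambda_2=0$.

In an admissible group with a bridge, let $[a^*,b^*]$ be the intersection of the harmed arcs. The unharmed arcs of the bridge cover this interval. On an inner side, no unharmed arc contains the corresponding endpoint. So a bridge requires both sides to be outer, which we assume from now on.

A minimal cover of $[a^*,b^*]$ by $r$ unharmed arcs $[b_t,a_t]$ satisfies
\[
b_1<a^*<b_2<a_1<b_3<a_2<\dots<b_r<a_{r-1}<b^*<a_r .
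\]
The same holds for a minimal cover of any harmed arc. There are two possibilities.
\begin{enumerate}
\item[(i)] Some harmed arc is covered, minimally by $r$ unharmed arcs. These $r+1$ units spell $(01)^{r+1}$, so $\kappa_{r+1}=1$. Here $r\ge2$, so $s_{0011}=+$.
\item[(ii)] No harmed arc is covered. Then $a^*$ and $b^*$ belong to two different harmed units, whose other values lie outside $[b_1,a_r]$. These $r+2$ units spell $(10)^{r+2}$, so $\lambda_{r+2}=1$. The two harmed units give $s_{1100}=+$.
\end{enumerate}
In particular, there is no bridge if $s_{1100}=s_{0011}=-$. So far the conclusions have depended only on the signs. We record this for later use:
\begin{quote}
$(\ast)$ For each non-exceptional vector $s$ in Table~\ref{tab:sign}, a tie-free group whose pairs all agree with $s$ satisfies the corresponding basic assumption.
\end{quote}

{\bf Step 3: $s_{1100}=+$, $s_{0011}=-$.}
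A bridge would give (ii) with $r=1$, and hence $\lambda_3=1$. We show that $\lambda_3=0$. Let the admissible pairing of $(10)^5$ have $k\ge1$ harmed units. They are $(a_{(i)},b_{(i+5-k)})$, $i\le k$.

If $k\ge4$, two harmed arcs are disjoint. If $k=3$, the unharmed arc $[b_{(1)},a_{(5)}]$ contains the harmed arc $[a_{(2)},b_{(4)}]$. So $k\le2$. Nestedness then forces the units $(a_{(3)},b_{(2)})$ and $(a_{(4)},b_{(3)})$. Together with the unit of $a_{(1)}$, they spell $(10)^3$ with one harmed unit. Thus $\lambda_3=0$, and Assumption~\ref{as:harm} holds.

{\bf Step 4: $s_{1100}=-$, $s_{0011}=+$.}
Now $[a^*,b^*]$ is itself a harmed arc. By (i), a bridge of length $r'$ gives $\kappa_n=1$ for some $n<r'$. If all $\kappa_n$ vanish, Assumption~\ref{as:harm} holds. Otherwise let $q\ge3$ be least with $\kappa_q>0$. There is no bridge of length at most $q$. There is no ladder of length $q$, since it would spell $(01)^q$ without a harmed unit. So Assumption~\ref{as:cyc} holds.

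{\bf Step 5: $s_{1100}=s_{0011}=+$, construction of $\Sigma$.}
Every admissible pairing is now a proper shift. In the admissible pairing of $(01)^{nr}$ or $(10)^{nr}$, keep the units whose $a$-index lies in one residue class modulo $r$. Their $b$-indices also form a residue class, so their word alternates. Count the harmed units in four cases.
\begin{itemize}
\item From $(01)^{nr}$, class $0$ spells $(01)^n$. So $\kappa_n=\lfloor\kappa_{nr}/r\rfloor$.
\item From $(10)^{nr}$, class $1$ spells $(10)^n$. So $\lambda_n=\lfloor\lambda_{nr}/r\rfloor$.
\item If $r\nmid\kappa_{nr}$, class $1$ of $(01)^{nr}$ omits $b_{(1)}$ and spells $(10)^n$. So $\lambda_n+1=\lceil\kappa_{nr}/r\rceil=\kappa_n+1$.
\item If $r\nmid\lambda_{nr}+1$, class $0$ of $(10)^{nr}$ omits $b_{(nr)}$ and spells $(01)^n$. So $\kappa_n=\lfloor(\lambda_{nr}+1)/r\rfloor=\lambda_n$.
\end{itemize}
By the first two cases, the conditions $\nu\le\kappa_n$ and $\nu\le\lambda_n$ depend only on $\nu/n$. They define downward closed sets $L_0,L_1\subset\mathbb Q$ that contain $0$ but not $1/2$. Let
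\[
\Sigma=(L_0\times\{0\})\cup(L_1\times\{1\}).
\]
If $L_0=L_1$, this set is downward closed.

Otherwise $\kappa_n\ne\lambda_n$ for some $n$. For every such $n$, the last two cases give $\kappa_{nr}=r\kappa_n$ and $\lambda_{nr}+1=r(\lambda_n+1)$ for all $r$. Hence $L_0=\{\rho\le\alpha\}$ and $L_1=\{\rho<\beta\}$, where $n\alpha$ and $n\beta$ are integers and $0<\beta\le1/2$. If $\alpha\ne\beta$, then $\kappa_n\ne\lambda_n$ for all large $n$, which would make $\beta$ an integer. So $\alpha=\beta$, and $\Sigma$ is again downward closed.

For $(01)^n$ we have $\gamma(j)=j-1$ on the integers and $\sigma_k=((k+1)/n,0)$. For $(10)^n$ we have $\gamma(j)=j$ and $\sigma_k=(k/n,1)$. So Assumption~\ref{as:rot} with this $\Sigma$ selects the shifts $\kappa_n$ and $\lambda_n+1$. It agrees with the given assumption on all alternating words.

{\bf Step 6: the remaining words.}
Suppose that an admissible group violates Assumption~\ref{as:rot}, and take a smallest one. Some list in it has lower index outside $\Sigma$ or upper index in $\Sigma$. Its word does not alternate, so it has two adjacent equal letters. We show that a proper subgroup also contains a violating list. By reflection, it suffices to treat two adjacent $Y_1$-values $a<a'$, belonging to units $z=(a,b)$ and $z'=(a',b')$.

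Replace every occurrence of $z'$ in a list by $z$. Changing $a'$ to $a$ affects no comparison with a $Y_0$-value. If the two units are in the same class, then $b<b'$, so $h$ is unchanged and $\ell$ does not increase. Otherwise $z$ is harmed, $z'$ is unharmed, and $b>b'$. Each replacement then raises $h$ by one and $\ell$ by zero or one.

In both cases $h-\ell$ does not decrease, and if it is unchanged then $\ell$ does not decrease. So neither index decreases. In the same way, replacing $z$ by $z'$ increases neither index. One of the two replacements preserves the violation and omits a unit, contradicting minimality. Hence Assumption~\ref{as:rot} holds.\qed

\subsection{Proofs of Theorem~\ref{thm:bound} and its corollaries}\label{app:bound}

{\bf Regularity.}
Let $f$ be bounded, Borel, and supermodular. Fix $(a_0,b_0)$ and put $f^\circ(a,b)=f(a,b)-f(a,b_0)-f(a_0,b)$. The supremum of $\Delta f$ over rectangles with first side $[a,a']$ is a monotone limit, so it is additive in that side. It is thus the increment of a nondecreasing function $\phi$. Define $\psi$ in the same way for the second side. Then
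\[
|f^\circ(a,b)-f^\circ(a',b')|\le|\phi(a)-\phi(a')|+|\psi(b)-\psi(b')| .
\]
Lusin's theorem, applied to the four functions of one variable, shows that $f$ is regular.

We also use the following fact. Suppose measures converge weakly and their marginals are dominated by the laws of $Y_1$ and $Y_0$. Then the integrals of any regular $f$ converge. Indeed, extend $f$ from $E_1\times E_0$ to a continuous function with the same bound. This changes every integral by at most $4\delta\|f\|_\infty$.

{\bf Finite optimization.}
Consider a tie-free word placed on $1,\dots,2n$. Let $\chi=s_{1100}$ on $\{a<b\}$ and $\chi=s_{0011}$ on $\{a>b\}$. Define
\[
g_0(a,b)=\eta\,\chi\,ab+
\begin{cases}
-s_{1010}|a-b|,&s_{1010}=s_{0101},\\
(s_{1010}L+s_{0110}\,a-s_{1001}\,b)\,\I(a<b),&s_{1010}\ne s_{0101}.
\end{cases}
\]
For large $L$, the mixed difference of the second term has strict sign $s_w$ on the four types other than $1100$ and $0011$, and it vanishes on those two. So for small $\eta>0$ we have $s_w\Delta g_0>0$ on all six types.

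Now take any array $g$ with $s_w\Delta g\ge0$. Among the pairings that maximize $\sum g$, choose one that maximizes $\sum g_0$. All its pairs agree with $s$. Otherwise an exchange would increase $\sum g_0$ without decreasing $\sum g$.

{\bf Part (A).}
Draw $n$ units from an arbitrary coupling $\pi'$. There are no common atoms, so almost surely a $Y_1$-value ties with a $Y_0$-value only within a unit, and at a value that no other unit shares. For the purpose of ordering, lower each such $Y_0$-value by less than $1/n$, without passing another value. This preserves the word and changes the empirical CDF by at most $1/n$. Break ties within a coordinate arbitrarily.

By the finite optimization and $(\ast)$, the pairing selected by the basic assumption maximizes the mean of $g$. Restoring ties within a coordinate keeps it admissible, since violations use only strict inequalities within a coordinate. Let $\hat\pi_n$ be this pairing on the original values, and let $\bar\pi_n=\E[\hat\pi_n]$. Then $\bar\pi_n$ is a coupling, and
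\begin{equation}\label{eq:improve}
\int g\,d\pi'\le\int g\,d\bar\pi_n .
\end{equation}
It suffices to show that the right side tends to $\E^s[g]$. That proves both the bound and its sharpness.

Suppose the basic assumption is not Assumption~\ref{as:opp}. By the proof of Theorem~\ref{thm:id}, the harmed and unharmed parts of $\hat\pi_n$ converge weakly, almost surely, to $\pi^h$ and $\pi^u$. Their expectations converge as well. Apply the fact above to $g^h$ and $g^u$.

For Assumption~\ref{as:opp}, we have $\bar\pi_n\to\pi$ weakly, and we show that $g$ itself is regular. Choose $E_1,E_0$ that work for both $g^h$ and $g^u$. At a limit point $v$ of $E_1\cap E_0$, shrinking rectangles of types $1010$ and $0101$ give $g^h(v,v)\ge g^u(v,v)$ and the reverse inequality. So $g$ is continuous on $E_1\times E_0$ except at countably many diagonal points. None of these is a common atom. They can therefore be removed by deleting open sets of arbitrarily small total mass from $E_1$ and $E_0$.

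{\bf Part (B).}
Take $s_{1010}=-$. In the other case, exchange the two coordinates after the ties have been broken. A maximizing pairing that agrees with $s$ has both sides outer, the prescribed arrangements, and no bridge of length two. Its harmed fraction $\hat p$ therefore lies between the empirical values $\hat m$ and $\hat p_2$.

Conversely, each multiple of $1/n$ in $[\hat m,\hat p_2]$ gives a proper shift with no bridge of length two. Rearranging its classes by Lemma~\ref{lem:class} gives the pairing described by Eqs.~\eqref{eq:AB} and \eqref{eq:cdf}. The two parts of this pairing depend continuously on the fraction and the marginals, uniformly over rectangles. As in the proof of Theorem~\ref{thm:id}, the formulas thus define a coupling for every $p\in[m,p_2]$.

Along a subsequence, $\hat p$ converges in distribution to a random $P\in[m,p_2]$. The argument for (A) shows that the right side of Eq.~\eqref{eq:improve} tends to the mean of $\E^{s,P}[g]$, which is at most the stated supremum. For sharpness, fix $p$ and use instead the available fraction nearest to $p$. The expected pairings are couplings whose values tend to $\E^{s,p}[g]$.\qed

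\begin{proof}[Proof of Corollary~\ref{cor:harm}]
The mixed difference of $\I(y_1<y_0)$ is $1$ on type $1010$, $-1$ on type $0101$, and $0$ on the other types. Take $L\ge4\|g\|_\infty$. Both functions $\pm g-L\,\I(y_1<y_0)$ have $s_{1010}=-$ and $s_{0101}=+$, and their other four signs are $\pm$. Neither vector is exceptional.

Assumption~\ref{as:harm} is unaffected by the recoding of common atoms. By Theorem~\ref{thm:bound}, the two stated versions maximize the expectations of these two functions. Both have probability of harm $m$, and the penalty is constant among such couplings.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:icre}]
Take $g^h=\min\{1,y_1/y_0\}^r$ and $g^u=0$. On $\{y_1<y_0\}$, the function $g^h$ is nonnegative, nondecreasing in $y_1$, nonincreasing in $y_0$, and submodular. Hence we may take
\[
s_{1010}=s_{0110}=s_{1001}=+,\qquad s_{0101}=s_{1100}=s_{0011}=- .
\]
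Part (A) gives the upper bound. Part (B), applied to $-g$, gives the lower bound
\[
\inf_{m\le p\le p_2}\int_0^p\Big(\frac{F_1^{-1}(u)}{F_0^{-1}(1-p+u)}\Big)^rdu .
\]
The integral is nondecreasing in $p$, so the infimum is attained at $p=m$.
\end{proof}

\end{document}
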